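# Hierarchical False Discovery Rate Control for Survival Interactions under Limited Follow-up, without a Model for the Main Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene-environment (G-E) interactions for a censored outcome are often estimated in the accelerated failure time (AFT) model by Kaplan–Meier weighted least squares. This requires a sparse, correct model for the genetic main effects, and follow-up long enough for every event to be observable. We remove both requirements. We construct a smooth convex loss that is minimized at the true interactions, uses only the events before a chosen horizon, and does not involve the genetic main effects, which may be dense and nonlinear. We assume independent censoring, sub-Gaussian genes, bounded exposures that shift the log survival time, an odds-ratio model for the exposures given the genes, and eigenvalue conditions. Let $s$ count the nonzero exposure effects, interactions and G-E odds-ratio parameters. Using sample splitting, we obtain root-$n$ asymptotically normal estimators when $s\log p=o(\sqrt n)$, with no sparsity condition on the inverse Hessian. When $s\log^{3/2}p=o(\sqrt n)$, a hierarchical procedure asymptotically controls the false discovery rate (FDR) under any dependence among its statistics. If genes and exposures are known to be independent, only subjects with observed events need to be genotyped. For sparse linear main effects and independent errors, the same method controls the overall FDR of main effects and interactions, with no exposure model.

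**Keywords:** High-dimensional survival; Interaction analysis; FDR control; Limited follow-up; G-estimation; Case-only design.

## 1. Introduction

Cancer studies often ask which of many genes modify the effect of a few exposures on survival. The AFT model fitted by Kaplan–Meier weighted least squares [1] is a standard tool for this question. Liang, Zhang and Ma [2] combine it with the debiased Lasso [3–6] and propose an FDR procedure that reports an interaction only together with its gene's main effect. Two features of real studies fall outside their analysis. First, survival may depend on very many genes, so that the main effects cannot be estimated consistently. Second, follow-up ends while many subjects are alive. No weight can recover events that are never observable, and least squares becomes a truncated regression, which is biased [7]. This bias can turn main effects into interactions (Section 4). The hierarchy does not protect against it, because the affected genes do have main effects.

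Existing methods address parts of this problem. Rank estimators tolerate limited follow-up, but they specify the whole regression function [8] or estimate nuisance functions for a finite-dimensional target [9]. Main effects can be bypassed in randomized trials [10], and for an average effect with a sparse propensity score [11], but these methods do not recover AFT coefficients under limited follow-up. G-estimation with artificial censoring [12] handles both difficulties in fixed dimension. However, its estimating equations are non-smooth and hard to solve even with a few parameters [13]. We know of no high-dimensional inference result for AFT interactions that allows both unmodeled main effects and limited follow-up.

This article provides one. The main step is to show that, for baseline exposures, g-estimation under censoring can be carried out by smooth convex minimization. We compare each subject with a partner and add two survival times: the subject's own, and the one the subject would have had with the partner's exposure. The sum is symmetric in the two exposures. It is also known whenever it falls before the end of follow-up, and it is monotone in the linear predictor. These three facts give unbiasedness, observability and convexity. We then prove estimation rates, asymptotic normality and hierarchical FDR control under the conditions summarized in the abstract.

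Several ingredients have precedents. The closest to our loss are the convex trimmed estimators for censored panels and pairs [14, 15], which compare two observed outcomes, and pairwise artificial censoring [16]. Our exposure model is fitted by pairwise conditional likelihood [17, 18] and enters through overlap-type weights [19]. Our Hessian depends on the responses and on the unknown main effects, so neither the conditioning argument of [3] nor the sparse inverse of [4] is available. We use Blackwell's approachability strategy [20] with Spencer's hyperbolic cosine potential [21] instead. Related sequential constructions appear in [22, 23]. The correction for dependence among tests is that of [24, 25].

Section 2 describes the models and the procedure. Section 3 states the theory, and Section 4 gives two exact examples. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Methodology

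### 2.1. Notations

Write $[p]=\{1,\dots,p\}$, $1(\cdot)$ for an indicator, $\otimes$ for the Kronecker product and $e_j$ for the $j$-th unit vector. The sub-Gaussian norm of a random vector is $\|X\|_{\psi_2}=\sup_{\|a\|_2=1}\|a^\top X\|_{\psi_2}$. Let $G(t)=P(|\mathcal N(0,1)|\ge t)$, and put
$$\rho(t)=\log(1+e^{-t}),\qquad \pi(t)=-\rho'(t)=\frac1{1+e^{t}}.$$

### 2.2. Modeling and hierarchical FDR

Let $T$ and $C$ be the log event and censoring times, $Y=\min(T,C)$ and $\delta=1(T\le C)$. The genes are $X\in\mathbb R^d$ and the exposures are $Z\in\mathbb R^q$, with $q$ fixed.

**Model A (unmodeled main effects).**
$$T=T_0+\sum_{k=1}^q Z_k\gamma_{0,k}+\sum_{j=1}^d\sum_{k=1}^qX_jZ_k\beta_{0,jk},\qquad T_0\perp Z\mid X, \tag{1}$$
$$P(Z\in dz\mid X)\ \propto\ \exp\{(X\otimes z)^\top\eta_0\}\,\nu(dz). \tag{2}$$
The law of $(X,T_0)$, the measure $\nu$ and the vector $\eta_0$ are unknown. The target is $\theta_0=(\gamma_0,\beta_0)$, of dimension $p=(d+1)q$.

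The variable $T_0$ absorbs all genetic main effects, gene-gene interactions and gene-dependent noise. Equation (2) includes logistic and multinomial regression of $Z$ on $X$. G-E independence is the case $\eta_0=0$.

**Model B (linear main effects).** With $\Phi=(X^\top,Z^\top,(X\otimes Z)^\top)^\top$, let $T=\Phi^\top\theta_0+\varepsilon$, where $\varepsilon$ is independent of $(X,Z)$ and has an unknown law. Here $p=d+(d+1)q$, and there is no exposure model. This is the model of [2] with independent errors. Section 4 shows that mean-zero errors would not suffice.

A procedure reports a set $\widehat{\mathcal S}\subseteq[p]$ with a sign for each member. A discovery is *false* if its coefficient is zero or has the opposite sign. The FDR is the expectation of the number of false discoveries divided by $|\widehat{\mathcal S}|\vee1$. It is at least the usual FDR, which ignores signs.

### 2.3. Convex estimation and debiasing

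**The loss.** Let $(\widetilde X,\widetilde Z)$ be the covariates of an independent subject, called the partner. In Model A, set
$$D=(1,X^\top)^\top\otimes(Z-\widetilde Z),\qquad F=(X-\widetilde X)\otimes(Z-\widetilde Z).$$
In Model B, set $D=\Phi-\widetilde\Phi$. In Model B, and in Model A when $\eta_0$ is known to be zero, $F$ and $\eta$ are absent. One then reads $\pi(F^\top\eta)$ as $1/2$ and deletes the steps, blocks and conditions that concern $\eta$.

Fix a horizon $\tau$ within the follow-up period, and define
$$\chi(y)=(1-e^{y-\tau})_+^2,\qquad \ell(y,t)=\int_{-\infty}^t\chi\{y+\rho(u)\}\,du. \tag{3}$$
The first two derivatives in $t$ are
$$\dot\ell(y,t)=\chi\{y+\rho(t)\},\qquad \ddot\ell(y,t)=|\chi'\{y+\rho(t)\}|\,\pi(t)\ge0.$$
Thus $\ell$ is nonnegative, convex in $t$, and zero for $y\ge\tau$. At the true parameter, the argument of $\chi$ is
$$S=T+\rho(D^\top\theta_0)=\log\big(e^{T}+e^{T-D^\top\theta_0}\big),$$
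the logarithm of the sum described in Section 1.

Let $K(u)=P(C\ge u)$ and $W=\delta\,1(Y<\tau)/K(Y)$. We take $6n$ i.i.d. subjects and arrange them in three folds $I_1,I_2,I_3$, each with $n$ subject-partner pairs. The partners' outcomes are not used. Within a fold, let
$$N(u)=\sum_i1(y_i\ge u),\qquad \widehat K(u)=\prod_{i:\,\delta_i=0,\ y_i<u}\Big\{1-\frac1{N(y_i)}\Big\},\qquad \widehat W_i=\frac{\delta_i1(y_i<\tau)}{\widehat K(y_i)}.$$
For $y_i<\tau$, $\widehat W_i/n$ is the Kaplan–Meier weight of [1, 2].

**First fold.** Let $\mu=\sqrt{\log p/n}$, and let $R$ be a tuning constant. Solve the convex problems
$$\widehat\eta\in\arg\min_\eta\ \frac1n\sum_{i\in I_1}\rho(F_i^\top\eta)+R\mu\|\eta\|_1, \tag{4}$$
$$\widehat\theta\in\arg\min_\theta\ \frac1n\sum_{i\in I_1}\widehat W_i\,\pi(F_i^\top\widehat\eta)\,\ell(y_i,D_i^\top\theta)+R\mu\|\theta\|_1. \tag{5}$$
For a weight $w$, define the stacked score
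$$\psi_i(\theta,\eta;w)=\pi(F_i^\top\eta)\begin{pmatrix}w\,\dot\ell(y_i,D_i^\top\theta)\,D_i\\ -R\,F_i\end{pmatrix}.$$

**Second fold.** For $i\in I_2$, let $w_i=\delta_i1(y_i<\tau)/\widehat K_1(y_i)$, where $\widehat K_1$ comes from the first fold. The Jacobian of $\psi_i(\cdot,\cdot\,;w_i)$ at $(\widehat\theta,\widehat\eta)$ is
$$\mathbf H_i=\begin{pmatrix}w_i\,\pi\,\ddot\ell\,D_iD_i^\top& w_i\,\pi'\,\dot\ell\,D_iF_i^\top\\ 0&R\,|\pi'|\,F_iF_i^\top\end{pmatrix}.$$
Here $\pi,\pi'$ are evaluated at $F_i^\top\widehat\eta$, and $\dot\ell,\ddot\ell$ at $(y_i,D_i^\top\widehat\theta)$.

Number this fold $1,\dots,n$. For each $j\in[p]$, start from $r_0=0$ and compute
$$u_i=R\,\frac{\sinh(\mu r_{i-1})}{\|\sinh(\mu r_{i-1})\|_2},\qquad r_i=r_{i-1}+e_j-\mathbf H_i^\top u_i,\qquad \widehat a_j=\frac1n\sum_{i=1}^nu_i. \tag{6}$$
The function $\sinh$ acts entrywise, and $0/0=0$. This takes $O(np)$ operations for each $j$.

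**Third fold.** The debiased estimator is
$$\widehat\theta_j^{\,d}=\widehat\theta_j-\frac1n\sum_{i\in I_3}\widehat a_j^\top\widehat\psi_i,\qquad \widehat\psi_i=\psi_i(\widehat\theta,\widehat\eta;\widehat W_i). \tag{7}$$
A superscript $(1)$ or $(2)$ denotes a block of a stacked vector. Let $\widehat b_j(u)$ be the average of $\widehat a_j^{(1)\top}\widehat\psi_i^{(1)}$ over $\{i\in I_3:y_i\ge u\}$. The variance estimator is
$$\widehat\Lambda_j=\frac1n\sum_{i\in I_3}\big\{(\widehat a_j^\top\widehat\psi_i)^2-(1-\delta_i)\,\widehat b_j(y_i)^2\big\}. \tag{8}$$

### 2.4. Hierarchical FDR control

Set $U_j=\sqrt n\,\widehat\theta_j^{\,d}/\widehat\Lambda_j^{1/2}$, with $U_j=0$ if this is undefined.

> **Algorithm 1.** Fix $\alpha\in(0,1)$.
>
> **Step 1.** Choose a nonempty list of genes by any rule that uses only the first two folds. In Model A, let $\mathcal H$ index the interactions of these genes. In Model B, let $\mathcal H$ index their main effects and interactions, and call each main effect the parent of its interactions. Put $m=|\mathcal H|$ and $c(m)=\sum_{r=1}^m1/r$.
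>
> **Step 2.** Let $\widehat{\mathcal S}(t)$ consist of those $j\in\mathcal H$ for which $|U_j|\ge t$ and the same inequality holds for the parent of $j$, if there is one. Put $t_r=G^{-1}[\alpha r/\{m\,c(m)\}]$.
>
> **Step 3.** Find the largest $r\in[m]$ with $|\widehat{\mathcal S}(t_r)|\ge r$. Report $\widehat{\mathcal S}=\widehat{\mathcal S}(t_r)$ with the signs of the $U_j$. Report nothing if there is no such $r$.

In Model B, the algorithm tests both levels of the hierarchy. In Model A, genetic main effects are not parameters, and the hierarchy is imposed through Step 1. The list can come from any main-effect analysis, even a misspecified one, or it can contain all genes.

## 3. Asymptotic properties

The distribution and $d$ may change with $n$, and we take $p\ge n$. Let $s\ge\max(1,\|\theta_0\|_0+\|\eta_0\|_0)$. In Model A, the genetic main effects do not count toward $s$. The constant $c_0>0$ below is fixed.

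**Condition 1.** $C$ is independent of $(T,X,Z)$ and has no atoms in $(-\infty,\tau)$, and $P(Y\ge\tau)\ge c_0$.

**Condition 2.** $\|X\|_{\psi_2}\le1/c_0$ and $\|Z\|_2\le1/c_0$.

**Condition 3.** The following matrices have smallest eigenvalue at least $c_0$:
$$\mathbf J_1=E\big[\pi(F^\top\eta_0)\,\pi(D^\top\theta_0)\,|\chi'(S)|\,DD^\top\big],\qquad \mathbf J_2=E\big[|\pi'(F^\top\eta_0)|\,FF^\top\big],$$
$$\mathbf J_3=E\big[\pi(F^\top\eta_0)^2\,\mathrm{var}\{\chi(S)\mid D,F\}\,DD^\top\big].$$

Condition 1 allows all remaining subjects to be censored at $\tau$. Condition 3 asks that the design be nondegenerate and that some events occur before $\tau$. None of the conditions requires an inverse matrix to be sparse. The next result verifies Condition 3 for every fixed horizon and for any main-effect function with a bounded first moment.

**Proposition 1.** *Assume Condition 2 and $\|\theta_0\|_2+\|\eta_0\|_2=O(1)$, and let $\tau$ be fixed. Let $\varepsilon$ be independent of $(X,Z)$ with a fixed, positive, continuous density.*

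- *In Model A, assume that $T_0=f(X)+\varepsilon$ with $E|f(X)|=O(1)$, and that the eigenvalues of $\mathrm{cov}(X)$ and $E\,\mathrm{cov}(Z\mid X)$ are bounded away from zero.*
- *In Model B, assume that the eigenvalues of $\mathrm{cov}(\Phi)$ are bounded away from zero.*

*Then Condition 3 holds with some positive constant.*

The method rests on the following identity.

**Theorem 1.** *In Model A or B, under Conditions 1 and 2,*
$$E\big[W\pi(F^\top\eta_0)\,\dot\ell(Y,D^\top\theta_0)\,D\big]=0,\qquad E\big[\pi(F^\top\eta_0)F\big]=0. \tag{9}$$
*Hence $\theta_0$ minimizes the convex function*
$$\theta\mapsto E\big[W\pi(F^\top\eta_0)\{\ell(Y,D^\top\theta)-\ell(Y,0)\}\big].$$
*Under Condition 3 it is the only minimizer.*

**Theorem 2.** *In Model A or B, assume Conditions 1–3 and $s\log p=o(\sqrt n)$. Let $R\ge R_0$ be fixed, where $R_0$ depends only on $c_0$ and $q$. There is a constant $c_1$ such that the following hold with probability tending to one.*

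*(a) The error $h=(\widehat\theta-\theta_0,\widehat\eta-\eta_0)$ satisfies $\|h\|_2\le c_1\sqrt s\,\mu$ and $\|h\|_1\le c_1s\mu$.*

*(b) For all $j\in[p]$, $\sqrt n(\widehat\theta_j^{\,d}-\theta_{0,j})=v_j+\Delta_j$. Given the first two folds, $\sqrt n\,v_j$ is a sum of $n$ i.i.d. centered variables with sub-Gaussian norm at most $c_1$ and variance $\Lambda_j\in[1/c_1,c_1]$. Moreover,*
$$\max_j|\Delta_j|\le c_1\frac{s\log p}{\sqrt n},\qquad \max_j|\widehat\Lambda_j-\Lambda_j|\le c_1\mu.$$

*Consequently, $\sqrt n(\widehat\theta_j^{\,d}-\theta_{0,j})/\widehat\Lambda_j^{1/2}\to\mathcal N(0,1)$ in distribution, uniformly in $j$.*

The rates in (a) are those of the Lasso in uncensored linear regression. The order $\sqrt n/\log p$ is also the limit on sparsity for root-$n$ intervals in that problem when the design is unknown [26]. Thus unmodeled main effects and limited follow-up change only the constants.

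**Theorem 3.** *Assume the conditions of Theorem 2 and $s\log^{3/2}p=o(\sqrt n)$. Algorithm 1 has the following properties.*

*(a) $\limsup_{n\to\infty}\mathrm{FDR}\le\alpha$.*

*(b) There is a constant $c_2$ such that, for each fixed $\epsilon\in(0,1)$, the following holds with probability at least $1-\epsilon-o(1)$. Every $j\in\mathcal H$ with*
$$|\theta_{0,j}|\ge c_2\sqrt{\frac{\log\{m/(\alpha\epsilon)\}}{n}}$$
*is reported with the correct sign, provided that its parent, if any, satisfies the same bound.*

No weak-correlation condition is placed on the statistics. In Model A, suppose that the gene list has FDR at most $\alpha_1$ for its own null hypotheses. The genes and interactions together then have FDR at most $\alpha_1+\alpha+o(1)$, since a pooled false discovery proportion is at most the sum of the separate ones.

Two special cases deserve mention.

*Case-only analysis.* In Model A with $\eta_0=0$ known, (5)–(8) use $X_i$ only when $\delta_i=1$ and $y_i<\tau$. The censored subjects and the partners need not be genotyped. This is an AFT version of the case-only design [27]. Unlike its hazard-ratio version [28], it uses no rare-event approximation.

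*Recorded censoring times.* Suppose that $C$ is recorded for everyone, as with administrative censoring, and that $(T_0,C)\perp Z\mid X$ in Model A. Then $T-C$ follows Model A and is censored at the constant $0$. Theorems 1–3 apply to $T-C$ with $\tau=0$ whenever $P(T\ge C)\ge c_0$ and Conditions 2 and 3 hold for it. In this case $C$ may depend on the genes and on $T_0$.

## 4. Examples

**Example 1 (a spurious interaction).** Let $q=1$, and let $X_1,\dots,X_d,Z$ be independent random signs. Take $T=X_1/2+Z/2+\varepsilon$, with $\varepsilon$ independent and uniform on $[-1,1]$, and $C=1$. One subject in eight is censored, and the Kaplan–Meier weights are proportional to $\delta_i$.

Only the cell $X_1=Z=1$ is affected by censoring. For $V=(X_1,Z,X_1Z)^\top$ and $\mathbf 1=(1,1,1)^\top$,
$$E(\delta VV^\top)=\mathbf I-\tfrac18\mathbf 1\mathbf 1^\top,\qquad E(\delta V\varepsilon)=-\tfrac1{16}\mathbf 1.$$
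The other covariates are orthogonal to $V$ and $\varepsilon$ under the weight $\delta$. For fixed $d$, weighted least squares therefore converges to $(0.4,0.4,-0.1)$ instead of $(0.5,0.5,0)$. The false interaction obeys the strong hierarchy.

Our theory covers this example as Model A with $\eta_0=0$ known and $\tau=1$. Indeed, when $D\ne0$, $S-\varepsilon=X_1/2+\log\{2\cosh(1/2)\}<2$. So $S<\tau$ has positive conditional probability, and Condition 3 holds.

**Example 2 (mean-zero errors do not suffice).** Keep the same covariates, and let $C=0$ and $\|\theta\|_1<1/2$. Let $B$ be a fair coin and $U$ be uniform on $[1,2]$, independent of each other and of the covariates. Put $T=-U$ if $B=1$, and $T=U+2\Phi^\top\theta$ otherwise. Then $\varepsilon=T-\Phi^\top\theta$ is bounded and $E(\varepsilon\mid X,Z)=0$. However, $(Y,\delta)$ equals $(-U,1)$ or $(0,0)$, so the law of the data does not depend on $\theta$.

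Conditions 1–4 of [2] hold here. We have $E\Phi\Phi^\top=\mathbf I$, and the Kaplan–Meier correction terms vanish for a constant $C$. The eigenvalues of $\mathrm{cov}(\Phi\varepsilon\delta)$ are bounded and at least $1/24$. Theorem 1 of [2] implies consistency, so it needs an additional assumption, such as sufficient follow-up.

## 5. Discussion

Under the stated conditions, AFT interactions can be estimated at the usual high-dimensional rates and selected with FDR control without fitting the genetic main effects or observing late events. The assumption that replaces a main-effect model is the exposure model (2), which holds by design in a completely randomized trial.

The results have limitations. Sample splitting and the use of partners cost a constant factor, and we do not claim efficiency. The constant $R_0$ depends on the unknown $c_0$. The factor $c(m)$ makes Algorithm 1 conservative, although it does not change the order of the detectable effects. Time-varying exposures are not covered, nor is unrecorded censoring that depends on covariates. We report no simulation or data analysis, so finite-sample performance remains to be studied.

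## Appendix: Proofs

Write $L=\log p$. The notation $x\lesssim y$ means $x\le cy$ for a constant that depends only on the fixed constants in the assumptions. "With high probability" means with probability tending to one.

By Condition 2, $D$ and $F$ have bounded sub-Gaussian norms, so products of two of their projections are sub-exponential. The functions $\pi,\pi',\dot\ell,\ddot\ell$ are bounded and Lipschitz in $t$, uniformly in $y$. In Sections A.2–A.4, the assumptions of Theorem 2 are in force. In particular, $s\mu\sqrt L\to0$.

### A.1. Proof of Theorem 1

We have $E(W\mid T,D,F)=1(T<\tau)$, and $Y=T$ when $W\ne0$. Also $\chi(S)=0$ when $T\ge\tau$, because $S>T$. The first expectation in (9) therefore equals $E[\pi(F^\top\eta_0)\chi(S)D]$.

In Model A, condition on $(X,\widetilde X,T_0)$ and put
$$x=(X\otimes Z+\widetilde X\otimes\widetilde Z)^\top\eta_0,\qquad x'=(X\otimes\widetilde Z+\widetilde X\otimes Z)^\top\eta_0.$$
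By (1) and (2), the density of $(Z,\widetilde Z)$ with respect to $\nu\times\nu$ is proportional to $e^x$. Since $x-x'=F^\top\eta_0$,
$$e^x\,\pi(F^\top\eta_0)=\frac{e^xe^{x'}}{e^x+e^{x'}},$$
which is unchanged when $Z$ and $\widetilde Z$ are exchanged. With $g_k=\gamma_{0,k}+\sum_jX_j\beta_{0,jk}$, the variable
$$S=T_0+\log\big(e^{Z^\top g}+e^{\widetilde Z^\top g}\big)$$
is also unchanged, whereas $D$ and $F$ change sign. Both expectations in (9) are therefore zero.

In Model B, $S=\varepsilon+\log(e^{\Phi^\top\theta_0}+e^{\widetilde\Phi^\top\theta_0})$. Given $\varepsilon$, the vectors $\Phi$ and $\widetilde\Phi$ are exchangeable, and the same argument applies.

The stated function is finite because $|\dot\ell|\le1$, and it is convex. Its gradient at $\theta_0$ is zero, and its Hessian there is $\mathbf J_1$. This gives the remaining claims. ∎

### A.2. Three lemmas

**Lemma 1.** *Let $(\xi_i,y_i)$, $i\le n$, be i.i.d. copies of $(\xi,Y)$, where $\xi$ has bounded sub-exponential norm. With probability $1-O(p^{-4})$,*
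$$\sup_{u\ge-\infty}\Big|\frac1n\sum_i\xi_i1(y_i\ge u)-E\,\xi1(Y\ge u)\Big|\lesssim\mu.$$

*Proof.* We may assume $\xi\ge0$. Take the $k/n$ quantiles of the finite measure $B\mapsto E\,\xi1(Y\in B)$. The open and closed half-lines starting at them, together with $\mathbb R$ and $\emptyset$, form $O(n)$ sets. Every $[u,\infty)$ lies between two of these sets whose measures differ by $O(1/n)$. Apply Bernstein's inequality to each set and take a union bound, using $L\le n\le p$. ∎

For the next lemma, fix one fold. Let $A=-\log K$ and $Q_i(u)=1(y_i\le u,\delta_i=0)$. Use the filtration that contains all $(T_i,D_i,F_i)$ from the start and reveals the $Q_i$ over time. By Condition 1,
$$M_i(u)=Q_i(u)-\int_{-\infty}^u1(y_i\ge v)\,dA(v),\qquad u<\tau,$$
are orthogonal martingales with $d\langle M_i\rangle=1(y_i\ge u)\,dA$. Also $K\ge c_0$ on $(-\infty,\tau]$. Almost surely, no censoring time below $\tau$ coincides with another censoring time or an event time. Integrals without limits are over $(-\infty,\tau)$.

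**Lemma 2.** *(a) The event $\mathcal E_K=\{N(\tau)\ge c_0n/2,\ \sup_{u\le\tau}|\widehat K(u)-K(u)|\le\mu\}$ has high probability.*

*(b) Let $\varphi=\varphi(T,D,F)$ and $\xi=\xi(D,F)$ have bounded sub-Gaussian norms, with $\varphi=0$ when $T\ge\tau$. Put $b(u)=E(W\varphi\mid Y\ge u)$ for $u<\tau$, and $b(u)=0$ otherwise. Let*
$$\zeta_i=\xi_i+W_i\varphi_i+\int b\,dM_i.$$
*Then $\zeta_i$ has bounded sub-Gaussian norm, $E\zeta_i=E(\xi+\varphi)$, and $\mathrm{var}(\zeta_i)\ge\mathrm{var}(\xi+\varphi)$.*

*Let $\widehat b(u)$ be the average of $\widehat W_i\varphi_i$ over $\{i:y_i\ge u\}$. On $\mathcal E_K$, outside an event of probability $O(p^{-4})$,*
$$\Big|\sum_i(\xi_i+\widehat W_i\varphi_i-\zeta_i)\Big|\lesssim L, \tag{A.1}$$
$$\Big|\frac1n\sum_i\big\{(\xi_i+\widehat W_i\varphi_i)^2-(1-\delta_i)\widehat b(y_i)^2\big\}-E\zeta_1^2\Big|\lesssim\mu. \tag{A.2}$$

*Proof.* (a) Hoeffding's inequality gives the bound on $N(\tau)$. When $N(\tau)>0$, the product-limit identity [29, Section 3.2] reads
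$$\frac{\widehat K(u)}{K(u)}-1=-\sum_i\int_{v<u}\frac{\widehat K(v)}{K(v)N(v)}\,dM_i(v),\qquad u\le\tau.$$
Insert the predictable indicator $1\{N(v)\ge c_0n/2\}$. The resulting martingale has predictable variation $O(1/n)$. Doob's inequality and $n\mu^2\to\infty$ prove (a).

(b) The function $b$ is bounded, and hence so is $\int b\,dM_i$. This gives the sub-Gaussian bound. When $T_i<\tau$, direct integration gives $\int dM_i/K=1-W_i$. Therefore
$$\zeta_i=\xi_i+\varphi_i+\int\Big\{b(u)-\frac{\varphi_i}{K(u)}\Big\}\,dM_i(u). \tag{A.3}$$
The integral is centered given $(T_i,D_i,F_i)$. This proves the claims on the mean and variance, and shows that
$$E\zeta_1^2=E(\xi+\varphi)^2+\int E\big[\{b(u)-\varphi/K(u)\}^21(Y\ge u)\big]\,dA(u).$$
The same formula with $0$ in place of $b$ gives $E(\xi+W\varphi)^2$. By independent censoring, $b(u)=E\{\varphi/K(u)\mid Y\ge u\}$. Subtracting the two formulas yields
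$$E\zeta_1^2=E(\xi+W\varphi)^2-\int b(u)^2P(Y\ge u)\,dA(u)=E\big\{(\xi+W\varphi)^2-(1-\delta)b(Y)^2\big\}.$$

On $\mathcal E_K$, $\max_i|\widehat W_i-W_i|\lesssim\mu$. Lemma 1 gives $\sum_i(\xi_i^2+\varphi_i^2)\lesssim n$ and $\sup_{u<\tau}|\widehat b(u)-b(u)|\lesssim\mu$. Both $b$ and $\widehat b$ vanish from $\tau$ onward. Replacing $\widehat W,\widehat b$ by $W,b$ thus changes the average in (A.2) by $O(\mu)$. Another application of Lemma 1 proves (A.2).

For (A.1), we use Efron's redistribution of mass [30]. Give each subject weight one. At each censoring time $u<\tau$, divide the censored subject's weight equally among the other $N(u)-1$ subjects at risk. Just before $u$, each subject at risk has weight $1/\widehat K(u)$. A subject with $T_i<\tau$ ends with weight $\widehat W_i$.

Let $\bar\varphi(u)$ be the average of $\varphi_i$ over the risk set at $u$, which is predictable in our filtration. When subject $i$ is censored at $u$, the weighted sum of the $\varphi$'s changes by
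$$k(u)\{\bar\varphi(u)-\varphi_i\},\qquad k(u)=\frac{N(u)}{\{N(u)-1\}\widehat K(u)}.$$
These quantities sum to zero over the risk set, so $dQ_i$ can be replaced by $dM_i$ when the changes are added up. On $\mathcal E_K$,
$$\sum_i\widehat W_i\varphi_i=\sum_i\varphi_i+\sum_i\int k\,(\bar\varphi-\varphi_i)\,dM_i.$$
By (A.3), the sum in (A.1) equals $\sum_i\int f_i\,dM_i$, where
$$f_i=k(\bar\varphi-\varphi_i)-(b-\varphi_i/K).$$

On $\mathcal E_K$, $\sup_{u<\tau}|k-1/K|\lesssim\mu$. Lemma 1 gives $\sup_{u<\tau}|\bar\varphi-Kb|\lesssim\mu$. Hence $|f_i|\le c\mu(1+|\varphi_i|)$ for a constant $c$, outside an event of probability $O(p^{-4})$. Truncate $f_i$ at this level, which preserves predictability.

Now condition on all $(T_i,D_i,F_i)$. With probability $1-O(p^{-4})$, $\sum_i\varphi_i^2\lesssim n$ and $\max_i|\varphi_i|\lesssim\sqrt L$. The truncated martingale then has predictable variation $O(L)$ and jumps of size $O(\mu\sqrt L)=O(1)$. A martingale with predictable variation at most $V$ and jumps at most $B$ exceeds $x$ in absolute value with probability at most $2\exp[-x^2/\{2(V+Bx)\}]$ [31]. Taking $x$ to be a large multiple of $L$ proves (A.1). ∎

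The third lemma shows that (6) approximately inverts a population matrix, with no sparsity assumption.

**Lemma 3.** *Let $\mathbf H_1,\dots,\mathbf H_n$ be i.i.d. square matrices of order between $p$ and $2p$, with mean $\widetilde{\mathbf J}$. Suppose that $x^\top\mathbf H_iy$ has uniformly bounded sub-exponential norm for unit vectors $x,y$, and that $w^\top\widetilde{\mathbf J}w\ge\|w\|_2^2/R$ for all $w$. Then $\|\widehat a_j\|_2\le R$, and with high probability*
$$\max_{j\in[p]}\|\widetilde{\mathbf J}^\top\widehat a_j-e_j\|_\infty\lesssim\mu.$$

*Proof.* The norm bound holds because $\|u_i\|_2\le R$. Fix $j$, and let $\Psi_i=\sum_k\cosh(\mu r_{i,k})$ and $w=\sinh(\mu r_{i-1})$. Write $E_{i-1}$ for expectation given $\mathbf H_1,\dots,\mathbf H_{i-1}$.

Taylor's theorem gives
$$\cosh(x+z)\le\cosh x+z\sinh x+\tfrac12z^2e^{|z|}\cosh x.$$
The coordinates of $r_i-r_{i-1}$ have bounded conditional sub-exponential norms, and $\mu\to0$. So, for a constant $c$,
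$$E_{i-1}\Psi_i\le(1+c\mu^2)\Psi_{i-1}+\mu\,w^\top(e_j-\widetilde{\mathbf J}^\top u_i).$$
The last term vanishes if $w=0$. Otherwise it equals
$$\mu\big(w_j-R\,w^\top\widetilde{\mathbf J}w/\|w\|_2\big)\le\mu(w_j-\|w\|_2)\le0.$$
Thus $E\Psi_n\le2p\,e^{cL}$. Markov's inequality gives $\|r_n\|_\infty\lesssim L/\mu=n\mu$ with probability at least $1-p^{-2}$.

Next,
$$r_n-n(e_j-\widetilde{\mathbf J}^\top\widehat a_j)=\sum_i(\widetilde{\mathbf J}-\mathbf H_i)^\top u_i.$$
Each coordinate $x$ of the right side is a sum of conditionally centered sub-exponential variables, so $Ee^{\pm\mu x}\le e^{c'L}$. Hence all coordinates are $O(n\mu)$ with probability at least $1-p^{-2}$. Divide by $n$ and take a union bound over $j$. ∎

### A.3. Proof of Theorem 2

**Part (a).** We treat (4) first and then (5), by the same argument. Each unpenalized objective has the form
$$\mathcal Q(\vartheta)=\frac1n\sum_i\widehat\omega_i\,\ell_i(V_i^\top\vartheta).$$
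Let $\vartheta_0$ be the corresponding true parameter.

- For (4), take $V_i=F_i$, $\ell_i=\rho$ and $\widehat\omega_i=\omega_i=1$.
- For (5), take $V_i=D_i$, $\ell_i=\ell(y_i,\cdot)$, $\widehat\omega_i=\widehat W_i\pi(F_i^\top\widehat\eta)$ and $\omega_i=W_i\pi(F_i^\top\eta_0)$.

Evaluate $\ell_i'$ and $\ell_i''$ at $V_i^\top\vartheta_0$, and put $\|x\|_n^2=n^{-1}\sum_i(V_i^\top x)^2$. By Theorem 1, Condition 3 and Lemma 1 applied entrywise, the following hold with high probability for all $x$:
$$\Big\|\frac1n\sum_i\omega_i\ell_i'V_i\Big\|_\infty\le c_3\mu,\qquad \frac1n\sum_i\omega_i\ell_i''(V_i^\top x)^2\ge c_0\|x\|_2^2-c_3\mu\|x\|_1^2,$$
$$\|x\|_n^2\le c_3(\|x\|_2^2+\mu\|x\|_1^2),\qquad \max_i\|V_i\|_\infty\le c_3\sqrt L. \tag{A.4}$$
The last bound is a sub-Gaussian union bound. The constant $c_3$ does not depend on $R$. In addition,
$$\max_i|\widehat\omega_i-\omega_i|=o(1),\qquad \frac1n\sum_i(\widehat\omega_i-\omega_i)^2\lesssim s\mu^2. \tag{A.5}$$
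This is trivial for (4). For (5), Lemma 2(a) gives $|\widehat\omega_i-\omega_i|\lesssim\mu+|F_i^\top(\widehat\eta-\eta_0)|$. Then (A.5) follows from (A.4) and the bounds already obtained for $\widehat\eta$.

Choose $\varrho_n$ with $s\mu\ll\varrho_n\ll L^{-1/2}$. If $\|x\|_1\le\varrho_n$, then $\max_i|V_i^\top x|=o(1)$. Taylor's theorem, (A.5) and the Cauchy–Schwarz inequality give
$$\mathcal Q(\vartheta_0+x)-\mathcal Q(\vartheta_0)\ge-c_3\mu\|x\|_1-c\sqrt s\mu\|x\|_n+\frac1{2n}\sum_i\{\omega_i\ell_i''-o(1)\}(V_i^\top x)^2.$$
By (A.4), $\varrho_n\to0$ and $s\mu\to0$, for large $n$ the right side is at least
$$\frac{c_0}3\|x\|_2^2-(c_3+1)\mu\|x\|_1-c'\sqrt s\mu\|x\|_2.$$
Also $\|\vartheta_0+x\|_1-\|\vartheta_0\|_1\ge\|x\|_1-2\sqrt s\|x\|_2$.

Let $x=t(\widehat\vartheta-\vartheta_0)$, with $t\le1$ as large as possible subject to $\|x\|_1\le\varrho_n$. By convexity, the penalized objective at $\vartheta_0+x$ is no larger than at $\vartheta_0$. For $R\ge c_3+2$, this gives
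$$\frac{c_0}3\|x\|_2^2+\mu\|x\|_1\lesssim\sqrt s\mu\|x\|_2.$$
Hence $\|x\|_2\lesssim\sqrt s\mu$ and $\|x\|_1\lesssim s\mu=o(\varrho_n)$. The latter forces $t=1$, which proves (a).

**Part (b).** Condition on a first fold for which (a) and $\mathcal E_K$ hold. Let $\bar\psi(\theta,\eta)=E\psi_i(\theta,\eta;W_i)$, which is zero at the truth by Theorem 1. Its Jacobian there is
$$\mathbf J=\begin{pmatrix}\mathbf J_1&\mathbf J_{12}\\0&R\,\mathbf J_2\end{pmatrix},$$
where $\|\mathbf J_{12}\|_{\rm op}\le c_4$ and $c_4$ does not depend on $R$. If $R_0$ is large enough,
$$w^\top\mathbf Jw\ge c_0\|w^{(1)}\|_2^2-c_4\|w^{(1)}\|_2\|w^{(2)}\|_2+Rc_0\|w^{(2)}\|_2^2\ge\frac{c_0}2\|w\|_2^2.$$

Let $\widetilde{\mathbf J}$ be the conditional mean of $\mathbf H_i$. The scalar factors in $\mathbf H_i$ are bounded and Lipschitz in $(D_i^\top\theta,F_i^\top\eta)$, and $|w_i-W_i|\lesssim\mu$. Hölder's inequality for three sub-Gaussian projections gives
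$$\|\widetilde{\mathbf J}-\mathbf J\|_{\rm op}\lesssim\mu+\|h\|_2,\qquad \|\bar\psi(\widehat\theta,\widehat\eta)-\mathbf Jh\|_2\lesssim\|h\|_2^2. \tag{A.6}$$
Thus Lemma 3 applies for $R\ge4/c_0$ and large $n$. Condition also on a second fold for which its conclusion holds. By (A.6), uniformly in $j$,
$$\big|\widehat a_j^\top\bar\psi(\widehat\theta,\widehat\eta)-h_j\big|\lesssim\|\widetilde{\mathbf J}^\top\widehat a_j-e_j\|_\infty\|h\|_1+(\mu+\|h\|_2)\|h\|_2\lesssim s\mu^2. \tag{A.7}$$

Apply Lemma 2 to the third fold, for each $j$, with
$$\varphi=\pi(F^\top\widehat\eta)\,\dot\ell(T,D^\top\widehat\theta)\,\widehat a_j^{(1)\top}D,\qquad \xi=-R\,\pi(F^\top\widehat\eta)\,\widehat a_j^{(2)\top}F.$$
The resulting variables $\zeta_{ij}$ have mean $\widehat a_j^\top\bar\psi(\widehat\theta,\widehat\eta)$. Put
$$v_j=-n^{-1/2}\sum_{i\in I_3}(\zeta_{ij}-E\zeta_{ij}),\qquad \Lambda_j=\mathrm{var}(\zeta_{ij}).$$
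By (7), (A.1), (A.7) and a union bound,
$$\max_j|\Delta_j|\lesssim\sqrt n\,s\mu^2+L/\sqrt n\lesssim sL/\sqrt n.$$
By (A.7), $(E\zeta_{ij})^2\lesssim s\mu^2\le\mu$. So (A.2) gives $\max_j|\widehat\Lambda_j-\Lambda_j|\lesssim\mu$.

It remains to bound $\Lambda_j$ from below. The vector $\widetilde{\mathbf J}e_j$ has bounded norm and a zero second block, and $\widehat a_j^\top\widetilde{\mathbf J}e_j=1+O(\mu)$. Hence $\|\widehat a_j^{(1)}\|_2\gtrsim1$. Replacing $(\widehat\theta,\widehat\eta)$ by $(\theta_0,\eta_0)$ changes $\xi+\varphi$ by $O(\|h\|_2)=o(1)$ in $L^2$. After this replacement, conditioning on $(D,F)$ shows that its variance is at least $\widehat a_j^{(1)\top}\mathbf J_3\widehat a_j^{(1)}\gtrsim1$. Lemma 2 now gives $\Lambda_j\gtrsim1$.

The upper bound on $\Lambda_j$ follows from the sub-Gaussian bound. Uniform asymptotic normality follows from the Berry–Esseen theorem, applied given the first two folds. ∎

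### A.4. Proof of Theorem 3

Let $\mathcal F$ be generated by the first two folds, so that $\mathcal H$ is $\mathcal F$-measurable. Let $\mathcal E$ be the event in Theorem 2. Define
$$U_j^*=\sqrt n(\widehat\theta_j^{\,d}-\theta_{0,j})/\widehat\Lambda_j^{1/2},\qquad P_j^*=G(|U_j^*|).$$

We use Cramér's moderate deviation theorem in its uniform form [32]. For a standardized sum $V$ of $n$ i.i.d. variables with bounded sub-Gaussian norm and variance bounded below,
$$P(|V|\ge t)=G(t)\big[1+O\{(1+t^3)/\sqrt n\}\big],\qquad 0\le t\le n^{1/6}.$$

By assumption, both $sL/\sqrt n$ and $\mu\sqrt L$ are $o(L^{-1/2})$. On $\mathcal E$, uniformly in $t\le\sqrt{6L}$, the inequality $|U_j^*|\ge t$ therefore implies
$$|v_j|/\Lambda_j^{1/2}\ge t-o(L^{-1/2}).$$
Since $|(\log G)'(t)|\le t+1$ for $t\ge0$, this shift changes $G(t)$ by a factor $1+o(1)$. Also $L^3=o(n)$ and $G(t)\le e^{-t^2/2}$. It follows that, uniformly in $j$,
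$$P(P_j^*\le x,\ \mathcal E\mid\mathcal F)\le\{1+o(1)\}x,\qquad p^{-3}\le x\le1. \tag{A.8}$$

(a) Put $x_0=\alpha/\{m\,c(m)\}$, which is at least $p^{-3}$ for large $p$. Every reported $j$ has $G(|U_j|)\le x_0|\widehat{\mathcal S}|$. If it is a false discovery, then $|U_j^*|\ge|U_j|$, and so $P_j^*\le x_0|\widehat{\mathcal S}|$. The false discovery proportion is therefore at most
$$\sum_{j\in\mathcal H}\max_{r\in[m]}\frac{1(P_j^*\le rx_0)}r=\sum_{j\in\mathcal H}\Big\{\sum_{r=1}^{m-1}\frac{1(P_j^*\le rx_0)}{r(r+1)}+\frac{1(P_j^*\le mx_0)}m\Big\}.$$
By (A.8), the conditional expectation of this sum on $\mathcal E$ is at most $\{1+o(1)\}\,m\,x_0\,c(m)=\{1+o(1)\}\alpha$. The complement of $\mathcal E$ contributes $o(1)$ to the FDR.

(b) By (A.8) with $x=\epsilon/m$, with probability at least $1-\epsilon-o(1)$,
$$\max_{j\in\mathcal H}|U_j^*|\le\sqrt{2\log(m/\epsilon)}.$$
Also $t_1\le2\sqrt{\log(m/\alpha)}$, and $\widehat\Lambda_j\le2c_1$ on $\mathcal E$ for large $n$. For a large enough $c_2$, each coefficient satisfying the stated bound has $|U_j|\ge t_1$, with the correct sign. Finally, $\widehat{\mathcal S}\supseteq\widehat{\mathcal S}(t_1)$ by Step 3. ∎

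### A.5. Proof of Proposition 1

We first bound the eigenvalues of $E(DD^\top)$ and $E(FF^\top)$ from below. In Model B, $E(DD^\top)=2\,\mathrm{cov}(\Phi)$.

In Model A, write $a^\top D=(a_0+\mathbf B^\top X)^\top(Z-\widetilde Z)$. Conditioning on $(X,Z)$ and using $\mathrm{cov}(Z)\succeq E\,\mathrm{cov}(Z\mid X)$ gives
$$E(a^\top D)^2\gtrsim\|a_0+\mathbf B^\top EX\|_2^2+\mathrm{tr}\{\mathbf B^\top\mathrm{cov}(X)\mathbf B\}\gtrsim\|a\|_2^2,$$
because $\|EX\|_2\lesssim1$. Similarly, write $a^\top F=(X-\widetilde X)^\top\mathbf B(Z-\widetilde Z)$. Take the conditional variance given $(X,\widetilde X,\widetilde Z)$, and average over $\widetilde X$ and then over $X$. This gives
$$E(a^\top F)^2\ge\mathrm{tr}\{\mathbf B^\top\mathrm{cov}(X)\mathbf B\;E\,\mathrm{cov}(Z\mid X)\}\gtrsim\|a\|_2^2.$$

In both models, $S=\varepsilon+S_0$, where $S_0$ depends only on the covariates of the pair and $E|S_0|=O(1)$. Let $\mathcal B$ be the event that $|S_0|$, $|D^\top\theta_0|$ and $|F^\top\eta_0|$ are all at most $M$. By the Markov and Cauchy–Schwarz inequalities, the eigenvalues of $E(1_{\mathcal B}DD^\top)$ and $E(1_{\mathcal B}FF^\top)$ remain bounded below when $M$ is a large constant.

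The functions $x\mapsto E|\chi'(x+\varepsilon)|$ and $x\mapsto\mathrm{var}\,\chi(x+\varepsilon)$ are positive and continuous, and hence bounded below on $[-M,M]$. So are $\pi$ and $|\pi'|$. Conditioning on the covariates of the pair now bounds $\mathbf J_1$ and $\mathbf J_2$ from below. The same holds for $\mathbf J_3$, since
$$\mathrm{var}\{\chi(S)\mid D,F\}\ge E\big[\mathrm{var}\{\chi(S)\mid X,Z,\widetilde X,\widetilde Z\}\mid D,F\big].\qquad ∎$$
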